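\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}[definition]{\bf Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\nl}{n_{\mathrm{loop}}}

\begin{document}

\title{A Short Proof of Exponential Consensus using\\
the Logarithmic Opinion Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for the Bayesian
consensus filter of Bandyopadhyay and Chung. Suppose that agents with
positive probability densities repeatedly apply the logarithmic opinion
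pool on a fixed, strongly connected, balanced digraph with self-loops.
Then every density converges to the normalized geometric mean of the
initial densities, pointwise and in total variation, at the exponential
rate given by the second largest singular value of the weight matrix.
The proof consists of one comparison with the pointwise maximum of the
initial densities, followed by Jensen's inequality. It holds on any
measure space, needs neither boundedness nor continuity, and gives
explicit prefactors that depend on the initial densities. An example
shows that this dependence is unavoidable and that the original estimate
of the number of consensus loops is incorrect. We prove a replacement
for exact communication and for bounded relative communication errors.
\end{abstract}

\section{Introduction}

A network of agents reaches \textit{consensus} on a probability density
function (pdf) when repeated exchanges between neighbors drive all the
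local pdfs to a common limit. In the Bayesian consensus filter (BCF) of
Bandyopadhyay and Chung \cite{BC14}, the local pdfs are posteriors for
the state of a target. They are combined by the \textit{logarithmic
opinion pool} (LogOP), which is a normalized weighted geometric mean.
The main convergence result \cite[Theorem 5]{BC14} concerns positive
pdfs on a strongly connected (SC) balanced digraph. It asserts global
exponential convergence to the normalized geometric mean of the
posteriors, both pointwise and in total variation (TV). The pointwise
rate is at least as fast as the second largest singular value $\sigma$
of the weight matrix. The purpose of this paper is to prove that theorem
by a simpler argument.

Iterated pooling originates in the \textit{statistics} literature
\cite{DeGroot}--\cite{GC}. The LogOP becomes linear if each pdf is
replaced by the logarithm of its ratio to its value at a reference point
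\cite{GC}. The proof in \cite{BC14} analyzes these log-ratios and must
then return to the pdfs. For this it uses a point at which two pdfs
coincide, an auxiliary ratio function, the mean value theorem, and a
case analysis, with a separate lemma for TV. The later paper \cite{BC18}
applies the reference-point method to a different filter, and its
quantitative estimates involve uniform bounds on likelihood ratios.

The closest starting point for our proof is in the \textit{information
fusion} literature. Battistelli and Chisci \cite{BaCh} observed that
each iterate is a single LogOP of the initial pdfs, with weights taken
from a power of the weight matrix; see also \cite[Sec.~II-D]{Fantacci}.
This formula identifies the limit. On a finite state space, the formula
and geometric convergence are given in
\cite[Proposition 4.2 and Theorem 4.4]{RC}. On a general state space,
however, the logarithms of the pdfs may be unbounded and even
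nonintegrable, and a rate for the weights must still be converted into a
rate for the normalized pdfs. Normalization is also the central issue in
the stability theory of Bayesian posteriors. There, Sprungk
\cite[Proposition 6 and Theorem 8]{Sprungk} bounds the normalizing
constant from below by Jensen's inequality and obtains TV estimates
proportional to its reciprocal. We also use Jensen's inequality, but in
both directions, and our TV bound depends only logarithmically on the
normalizing constant.

\subsection{Paper Contributions and Organization}

Our first contribution is the proof of Theorem~\ref{thm:main} in
Section~\ref{sec:combining}, which contains every assertion of
\cite[Theorem 5]{BC14}. The formula for the iterates is known, and so is
the matrix estimate of Section~\ref{sec:prelim}; both are proved here.
The step we add is to measure each initial pdf against the
\textit{pointwise maximum} of all of them. The resulting logarithms have
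the same sign, so the triangle inequality bounds the error by the
logarithm of a single integrable function. This has three advantages:
\begin{itemize}
\item One inequality yields the limit, the pointwise rate, and the TV
rate. No separate asymptotic analysis is needed.
\item No reference point is chosen. Hence neither continuity of the pdfs
nor a topology on the state space is needed.
\item The pdfs and their ratios may be unbounded, and the bounds are
explicit for every number of loops.
\end{itemize}

Our second contribution is a correction. As usual for a rate of
convergence, \textit{global exponential convergence at rate $\sigma$}
means here that, from all admissible initial pdfs, the error after $\nu$
loops is at most $C\sigma^{\nu}$ with $C$ independent of $\nu$. The proof
in \cite{BC14} ends with a stronger inequality, in which $C$ is the
agent's initial error, and \cite[Theorem 7]{BC14} uses it to count
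consensus loops. We do not prove these two further claims, because both
are false. Section~\ref{sec:bcf} gives a valid loop count, for exact
communication or bounded relative errors, and Section~\ref{sec:example}
gives the counterexample.

\subsection{Notation}

We study the consensus stage at one time instant, so the time index $k$
of \cite{BC14} is omitted. There are $m\geq2$ agents, and $p_{\nu}^{j}$
is the pdf of agent $j$ after $\nu$ loops. All pdfs are taken on an
arbitrary measure space $(\mathcal{X},\mathscr{X},\mu)$. The TV distance
between the measures induced by pdfs $p$ and $q$ is
\begin{align*}
\dTV(p,q)&:=\sup_{\mathscr{A}\in\mathscr{X}}
\Big|\int_{\mathscr{A}}(p-q)\,d\mu\Big|\\
&=\int_{\mathcal{X}}(q-p)_{+}\,d\mu
=\tfrac12\|p-q\|_{\mathcal{L}_1},
\end{align*}
where $t_{+}=\max(t,0)$. The Kullback--Leibler (KL) divergence is
$D_{KL}(p\|q)=\int_{\mathcal{X}}p\ln(p/q)\,d\mu$. We write $\mathbf{1}$
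for the all-ones vector, $\boldsymbol{e}_i$ for the $i^{\textrm{th}}$
coordinate vector, and $\mathbf{I}$ for the identity matrix. By
convention, $0^{0}=1$.

\section{Preliminaries}\label{sec:prelim}

This section lists our two assumptions, formulates the problem, and
proves the one fact about matrices that we need.

\begin{assumption}\label{as:pdf}
The initial pdfs satisfy $0<p_0^{i}(\bx)<\infty$ for all
$\bx\in\mathcal{X}$ and all $i\in\{1,\ldots,m\}$. \hfill$\Box$
\end{assumption}

\begin{assumption}\label{as:graph}
The matrix $P$ with entries $P[j,\ell]=a^{j\ell}\geq0$ is the same in
every loop, and: (i) the digraph with an edge from $\ell$ to $j$ whenever
$a^{j\ell}>0$ is SC; (ii) $a^{jj}>0$ for all $j$; and (iii) every row and
every column of $P$ sums to one. \hfill$\Box$
\end{assumption}

These are Assumptions 7 and 8 of \cite{BC14}, since a row stochastic
matrix is balanced exactly when its columns also sum to one. The standing
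assumptions of \cite{BC14} that $\mathcal{X}$ is compact and that the
pdfs are bounded are not imposed.

\subsection{Problem Statement}

In loop $\nu\geq1$, agent $j$ computes the LogOP
\begin{equation}
p_{\nu}^{j}=
\frac{\prod_{\ell=1}^{m}(p_{\nu-1}^{\ell})^{a^{j\ell}}}
{\int_{\mathcal{X}}\prod_{\ell=1}^{m}
(p_{\nu-1}^{\ell})^{a^{j\ell}}\,d\mu}.
\label{eq:logop}
\end{equation}
Our task is to bound the distance from $p_{\nu}^{j}$ to the
\textit{consensual pdf}
\begin{equation}
p^{\star}:=\frac{g}{Z},\quad
g:=\prod_{i=1}^{m}(p_0^{i})^{\frac1m},\quad
Z:=\int_{\mathcal{X}}g\,d\mu.
\label{eq:star}
\end{equation}
A weighted geometric mean of $m$ positive pdfs is positive and at most
their maximum, whose integral is at most $m$. Hence the denominators in
(\ref{eq:logop}) and (\ref{eq:star}) lie in $(0,m]$, and all these pdfs
are well defined and positive.

\subsection{Convergence of the Weights}

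The following estimate is standard in linear consensus (cf.\ \cite{XB}).

\begin{lemma}\label{lem:weights}
\emph{(Weights on SC Balanced Digraphs)} Under
Assumption~\ref{as:graph}, the second largest singular value $\sigma$ of
$P$ satisfies $\sigma<1$, and
$|P^{\nu}[j,i]-\frac1m|\leq\sigma^{\nu}$ for all $i,j$ and all
$\nu\geq0$.
\end{lemma}
\begin{IEEEproof}
Since rows and columns sum to one, every $\by\in\mathbb{R}^{m}$ satisfies
\[
\|\by\|_{\ell_2}^{2}-\|P\by\|_{\ell_2}^{2}
=\sum_{j,\ell}a^{j\ell}\big(y_{\ell}-(P\by)_j\big)^{2}.
\]
If the sum vanishes, then $y_{\ell}=(P\by)_j=y_j$ along every edge,
because $a^{jj}>0$, and so $\by$ is constant. Thus $\mathbf{I}-P^{T}P$ is
positive semidefinite with kernel spanned by $\mathbf{1}$. Hence
$\sigma<1$, and $\|P\by\|_{\ell_2}\leq\sigma\|\by\|_{\ell_2}$ on the
$P$-invariant subspace $\mathbf{1}^{\perp}$. Apply this $\nu$ times to
$\by=\boldsymbol{e}_i-\frac1m\mathbf{1}$, whose norm is at most one, and
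take the $j^{\textrm{th}}$ coordinate.
\end{IEEEproof}

\section{Combining Probability Distributions using the LogOP}
\label{sec:combining}

We now prove the main theorem. Throughout,
$\E[f]:=\int_{\mathcal{X}}f\,p^{\star}d\mu$ denotes expectation under the
consensual pdf.

\begin{definition}\label{def:spread}
\textit{(Spread of the initial pdfs)} Let
\[
M:=\max_{1\leq i\leq m}p_0^{i},\qquad r:=\frac{M}{g},\qquad R:=\E[r].
\]
Then $r\geq1$ and $1\leq R=\frac1Z\int_{\mathcal{X}}M\,d\mu\leq m/Z$. If
the initial pdfs all agree, then $r\equiv1$ and $R=1$. \hfill$\Box$
\end{definition}

\begin{theorem}\label{thm:main}
\emph{(Exponential Consensus on SC Balanced Digraphs)} Under
Assumptions~\ref{as:pdf} and \ref{as:graph}, the iterates
(\ref{eq:logop}) satisfy, for every agent $j$, every $\nu\geq0$, and
every $\bx\in\mathcal{X}$,
\begin{equation}
\left|\ln\frac{p_{\nu}^{j}(\bx)}{p^{\star}(\bx)}\right|
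\leq m\sigma^{\nu}\ln\big(R\,r(\bx)\big).
\label{eq:log}
\end{equation}
Consequently, they converge globally exponentially to $p^{\star}$ at rate
$\sigma<1$, both pointwise and in TV:
\begin{align}
|p_{\nu}^{j}(\bx)-p^{\star}(\bx)|
&\leq\sigma^{\nu}\big((R\,r(\bx))^{m}-1\big)\,p^{\star}(\bx),
\label{eq:point}\\
\dTV(p_{\nu}^{j},p^{\star})&\leq2m\sigma^{\nu}\ln R.
\label{eq:tv}
\end{align}
\end{theorem}
\begin{IEEEproof}
Constant factors cancel in (\ref{eq:logop}), so induction on $\nu$ shows
that $p_{\nu}^{j}$ is proportional to $\prod_i(p_0^{i})^{w_i}$, where
$w_i:=P^{\nu}[j,i]$. Therefore
\begin{equation}
\frac{p_{\nu}^{j}}{p^{\star}}=\frac{h}{\E[h]},
\quad\text{where }h:=\frac1g\prod_{i=1}^{m}(p_0^{i})^{w_i}\leq r.
\label{eq:h}
\end{equation}
Put $\varepsilon:=m\sigma^{\nu}$. The numbers $\frac1m-w_i$ sum to zero,
and each $\ln(M/p_0^{i})$ is nonnegative. Hence Lemma~\ref{lem:weights}
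gives
\begin{align}
|\ln h|&=\bigg|\sum_{i=1}^{m}\Big(\frac1m-w_i\Big)
\ln\frac{M}{p_0^{i}}\bigg|\nonumber\\
&\leq\sigma^{\nu}\sum_{i=1}^{m}\ln\frac{M}{p_0^{i}}
=\varepsilon\ln r.
\label{eq:key}
\end{align}
Together with $h\leq r$, this yields
$r^{-\varepsilon}\leq h\leq r^{\min(\varepsilon,1)}$. The lower bound is
convex in $r$ and the upper bound is concave, so by Jensen's inequality
\begin{equation}
R^{-\varepsilon}\leq\E[h]\leq R^{\min(\varepsilon,1)}\leq R^{\varepsilon}.
\label{eq:jensen}
\end{equation}
Substituting (\ref{eq:key}) and (\ref{eq:jensen}) into (\ref{eq:h})
proves (\ref{eq:log}).

Now write $t:=p_{\nu}^{j}/p^{\star}$ and $B:=(Rr)^{m}$. By
(\ref{eq:log}) and Bernoulli's inequality with exponent
$\sigma^{\nu}\in[0,1]$,
\[
|t-1|\leq e^{|\ln t|}-1\leq B^{\sigma^{\nu}}-1\leq\sigma^{\nu}(B-1),
\]
which is (\ref{eq:point}). Finally, $(1-t)_{+}\leq|\ln t|$ and
$\E[\ln r]\leq\ln R$ give
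\[
\dTV(p_{\nu}^{j},p^{\star})=\E[(1-t)_{+}]
\leq\varepsilon\,\E[\ln(Rr)]\leq2\varepsilon\ln R,
\]
which is (\ref{eq:tv}).
\end{IEEEproof}

This completes the proof of \cite[Theorem 5]{BC14}. The next two remarks
interpret the prefactor in (\ref{eq:tv}) and treat unbalanced digraphs.

\begin{remark}\label{rem:kl}
\textit{(Information lost in pooling)} It is known that $p^{\star}$
minimizes the sum of the KL divergences to the initial pdfs \cite{BaCh},
\cite[Theorem 6]{BC14}. The classical reason is that, for every pdf
$\rho$, (\ref{eq:star}) gives
\[
\frac1m\sum_{i=1}^{m}D_{KL}(\rho\|p_0^{i})
=D_{KL}(\rho\|p^{\star})+\ln\frac1Z.
\]
The integrals may be added even if some are infinite, since
$\rho\ln(\rho/q)\geq\rho-q$ for every positive pdf $q$. The minimum of
the left side is thus $D^{\star}:=\ln(1/Z)$. As
$1\leq\int_{\mathcal{X}}M\,d\mu\leq m$, we get
\[
D^{\star}\leq\ln R\leq D^{\star}+\ln m.
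\]
So $\ln R$ is, within $\ln m$, the average information lost in replacing
the initial pdfs by $p^{\star}$. \hfill$\Box$
\end{remark}

\begin{remark}
\textit{(Unbalanced digraphs)} Drop the condition on column sums from
Assumption~\ref{as:graph}. The stochastic matrix $P$ is still primitive.
Hence it has a positive stationary distribution $\boldsymbol{\pi}$, and
$\varepsilon_{\nu}:=\max_{i,j}|P^{\nu}[j,i]/\pi_i-1|$ tends to zero
geometrically \cite[Ch.~4]{Seneta}. Define $p^{\star}$, $r$, and $R$ from
$g:=\prod_i(p_0^{i})^{\pi_i}$. Then (\ref{eq:key}) becomes
\[
|\ln h|\leq\varepsilon_{\nu}\sum_{i=1}^{m}\pi_i\ln\frac{M}{p_0^{i}}
=\varepsilon_{\nu}\ln r,
\]
and the same proof gives (\ref{eq:log}) and (\ref{eq:tv}) with
$\varepsilon_{\nu}$ in place of $m\sigma^{\nu}$. This recovers
\cite[Theorem 4]{BC14} and supplies a rate for it. \hfill$\Box$
\end{remark}

\section{Application to Bayesian Consensus Filtering}\label{sec:bcf}

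At each time instant, the BCF runs $\nl$ consensus loops starting from
the local posteriors $p_0^{i}$. This section bounds the disagreement that
remains. Let $\tilde p_{\nu}^{j}$, with $\tilde p_0^{j}=p_0^{j}$, be the
pdfs computed when communication may be inexact.

\begin{definition}
\textit{(Disagreement vector \cite{BC14})} The vector
$\boldsymbol{\theta}_{\nu}\in\mathbb{R}^{m}$ has entries
$\theta_{\nu}^{j}:=\|\tilde p_{\nu}^{j}-p^{\star}\|_{\mathcal{L}_1}$.
\hfill$\Box$
\end{definition}

\begin{assumption}\label{as:comm}
There is an $\eta\geq0$ such that, whenever a pdf $q$ is sent, the
receiving agent uses in (\ref{eq:logop}) a pdf $\hat q$ with
$e^{-\eta}\leq\hat q/q\leq e^{\eta}$ on $\mathcal{X}$. \hfill$\Box$
\end{assumption}

Exact communication is the case $\eta=0$. Ratio bounds of this form are
used in \cite{BC18}. They are more restrictive than the $\mathcal{L}_1$
bound on communication errors considered in \cite{BC14}.

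\begin{corollary}\label{cor:loops}
\emph{(Number of Consensus Loops)} Under
Assumptions~\ref{as:pdf}--\ref{as:comm},
\begin{equation}
\|\boldsymbol{\theta}_{\nl}\|_{\ell_2}
\leq4\sqrt{m}\,\big(m\sigma^{\nl}\ln R+\nl\,\eta\big).
\label{eq:loops}
\end{equation}
In particular, if $\eta=0$, $\sigma>0$, $R>1$, and
$\varepsilon_{\mathrm{cons}}>0$, then
$\|\boldsymbol{\theta}_{\nl}\|_{\ell_2}\leq\varepsilon_{\mathrm{cons}}$
whenever
\[
\nl\geq
\frac{\ln\big(4m^{3/2}(\ln R)/\varepsilon_{\mathrm{cons}}\big)}
{\ln(1/\sigma)}.
\]
\end{corollary}
\begin{IEEEproof}
Each loop averages the logarithmic errors and adds at most $\eta$ to
their absolute value, apart from normalization. By induction,
$\tilde p_{\nu}^{j}$ is therefore proportional to $p_{\nu}^{j}e^{\xi}$
for a function $\xi$ with $|\xi|\leq\nu\eta$. Since
$\int_{\mathcal{X}}p_{\nu}^{j}e^{\xi}d\mu\leq e^{\nu\eta}$, we have
$\tilde p_{\nu}^{j}\geq e^{-2\nu\eta}p_{\nu}^{j}$. Hence
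$\dTV(\tilde p_{\nu}^{j},p_{\nu}^{j})\leq1-e^{-2\nu\eta}\leq2\nu\eta$.
Adding (\ref{eq:tv}) gives
$\theta_{\nu}^{j}\leq4m\sigma^{\nu}\ln R+4\nu\eta$ for every $j$, and
both claims follow.
\end{IEEEproof}

\section{Example}\label{sec:example}

We test the bounds on a network whose iterates can be computed exactly.
Let $\mathcal{X}=[-1,1]$ with Lebesgue measure. Put $s(x)=1$ for $x\geq0$
and $s(x)=-1$ otherwise, and define
\[
q_b(x):=\frac{e^{b\,s(x)}}{2\cosh b}=\frac{1+s(x)\tanh b}{2},
\qquad b\in\mathbb{R}.
\]
These pdfs take values in $(0,1)$ on a compact set, so they also satisfy
the standing assumptions of \cite{BC14}. The LogOP averages their
parameters. For $0<\sigma<1$ and $L>0$, take
\[
P=\sigma\mathbf{I}+\frac{1-\sigma}{m}\mathbf{1}\mathbf{1}^{T},
\qquad p_0^{j}=q_{b_j},
\]
where $b_1=(m-1)L$ and $b_2=\cdots=b_m=-L$. The second largest singular
value of $P$ is $\sigma$. Since the $b_j$ sum to zero, we have
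$p^{\star}=q_0$, $p_{\nu}^{j}=q_{\sigma^{\nu}b_j}$, and, for every $x$,
\begin{equation}
|p_{\nu}^{j}(x)-p^{\star}(x)|=\dTV(p_{\nu}^{j},p^{\star})
=\tfrac12\tanh(\sigma^{\nu}|b_j|).
\label{eq:exact}
\end{equation}

First, we show that (\ref{eq:tv}) is sharp up to a factor of eight. By
(\ref{eq:exact}), $\sigma^{-\nu}\dTV(p_{\nu}^{1},p^{\star})$ tends to
$(m-1)L/2$, so the rate $\sigma$ is attained. Moreover, $M\leq1$ and
$g=\prod_i(2\cosh b_i)^{-1/m}$ give
\[
m\ln R\leq m\ln2+2(m-1)L.
\]
Letting $L\to\infty$ shows that the constant $2$ in (\ref{eq:tv}) cannot
be replaced by a number below $1/4$, for any $m\geq2$ and any
$\sigma\in(0,1)$.

Second, let $m=2$. The error after $\nu$ loops, divided by the initial
error, is $\tanh(\sigma^{\nu}L)/\tanh L$. For each fixed $\nu$, this
tends to one as $L\to\infty$. Hence no inequality
\[
|p_{\nu}^{j}(x)-p^{\star}(x)|
\leq K\sigma^{\nu}|p_0^{j}(x)-p^{\star}(x)|
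\]
can hold with $K$ independent of the initial pdfs, and the same is true
in TV. The last display in the proof of \cite[Theorem 5]{BC14} is the
case $K=1$.

Finally, \cite[Theorem 7]{BC14} claims that
$\|\boldsymbol{\theta}_{\nl}\|_{\ell_2}\leq\varepsilon_{\mathrm{cons}}$
whenever
\begin{equation}
\sigma^{\nl}\gamma+2\nl\,\varepsilon_{\mathrm{comm}}\sqrt{m}
\leq\varepsilon_{\mathrm{cons}}.
\label{eq:old}
\end{equation}
Here $\gamma\leq2\sqrt{m}$ bounds the initial disagreement, and
$\varepsilon_{\mathrm{comm}}$ bounds the $\mathcal{L}_1$ communication
error. Choose $m=2$, $\sigma=1/2$, $L=4$, $\nl=2$,
$\varepsilon_{\mathrm{comm}}=0.01$, and $\varepsilon_{\mathrm{cons}}=1$.
The left side of (\ref{eq:old}) is less than $0.77$. Yet, even if every
message arrives exactly, (\ref{eq:exact}) gives
\[
\|\boldsymbol{\theta}_{2}\|_{\ell_2}=\sqrt2\,\tanh1>1.07.
\]
These initial pdfs do occur in the BCF. They are the posteriors of two
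agents with a uniform predicted pdf and no measurement exchange, whose
binary sensors have likelihood $\mathbb{P}(z=\pm1\,|\,x)=q_{\pm4}(x)$ and
return opposite readings.

\section{Conclusion}

For positive pdfs on an SC balanced digraph with self-loops, exponential
convergence of the LogOP follows from the comparison (\ref{eq:key}) and
Jensen's inequality. The argument gives the pointwise and TV rates
together, on an arbitrary measure space. The rate is determined by the
network alone, but the number of loops needed for a given accuracy also
depends on the initial pdfs. Under exact communication or bounded
relative errors, the single number $\ln R$ suffices to bound their
effect.

\end{document}
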